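# The sharp summability exponent of hybrid inertial extragradient residuals in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the parallel hybrid inertial extragradient algorithm of Arfat et al. for pseudomonotone equilibrium problems and demimetric fixed point problems that have a common solution. The standard analysis shows that its residuals are square summable. Under the original parameter conditions, and without an error bound, we prove that in dimension $d$ they are $s$-summable for every $s>s_d$, where $s_1=s_2=1$, $s_3=4/3$ and $s_{d+2}=1+s_d/2$ for $d\ge2$. For every $d\ge 2$, an example with one continuous quasi-nonexpansive operator shows that $s_d$ cannot be lowered. If the inertial parameters are merely bounded, the smallest of the first $k$ residuals is still $O(k^{-1/s_d})$ up to logarithmic factors.

**Keywords:** inertial extrapolation; shrinking projection method; equilibrium problem; demimetric operator; rate of convergence

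**Mathematics Subject Classification:** 47H10, 47J25, 52A27, 65K15

## 1. Introduction

Many models in optimization and game theory lead to a fixed point problem (FPP) or to an equilibrium problem (EP) in the sense of Blum and Oettli [7]. An iterative method for such problems should converge in norm, and one would like to know how quickly its residuals become small.

Norm convergence can be enforced by the shrinking projection method of Takahashi, Takeuchi and Kubota [18]. Anh [2] and Hieu et al. [8] combined hybrid techniques with the extragradient step of Korpelevich [9] to treat the pseudomonotone EP together with the FPP. In 2022, Arfat et al. [3, Theorem 3.1] added inertial extrapolation [14], allowed demimetric operators, and stated a strong convergence theorem for summable inertial terms. That theorem contains no rate.

The usual analysis of hybrid methods, as in Bauschke and Combettes [6], gives square summable residuals. Thus $O(\varepsilon^{-2})$ residuals exceed $\varepsilon$, and the best of the first $k$ is $O(k^{-1/2})$. Further results use regularity of the problem. Pang proved finite convergence for certain conical problems [12], and an $O(k^{-1/2})$ error estimate for Haugazeau's method under a linear error bound [13]. Ellipsoid-type methods have logarithmic complexity in finite dimensions [1], but they are different algorithms. We know of no published improvement of the exponent $2$ for the shrinking projection method without regularity assumptions.

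We determine the exact exponent for the algorithm of [3] in every finite dimension. It is $s_1=1$ and

$$
s_d=2-2^{1-d/2}\quad(d\text{ even}),\qquad s_d=2-\tfrac23\,2^{(3-d)/2}\quad(d\ge3\text{ odd}).\tag{1.1}
$$

The first values are $1,1,\frac43,\frac32,\frac53,\frac74$, and $s_{d+2}=1+s_d/2$ for $d\ge2$. For summable inertial terms, the worst-case number of residuals exceeding $\varepsilon$ is $\varepsilon^{-s_d}$ up to logarithms. For bounded inertial parameters, we obtain the corresponding upper bound on the best residual.

The proof counts how often a vertex can be cut from a convex hull along a $\frac12$-Hölder path. It borrows two ideas. One is the use of integrated support functions as a potential, as in Manselli and Pucci [10]. The other is the balancing of primal and dual volumes, as in Arya et al. [4].

Section 2 collects the preliminaries. Section 3 contains the algorithm and the upper bounds. Section 4 constructs the example showing that (1.1) is sharp.

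## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space and $K\subseteq\mathcal H$ a nonempty closed convex set. The metric projection onto a closed convex set $C$ is denoted by $\Pi_C$. An operator $T:\mathcal H\to\mathcal H$ with $Fix(T)\neq\emptyset$ is *$\eta$-demimetric*, where $\eta<1$, if

$$
\langle x-z,x-Tx\rangle\ge\tfrac12(1-\eta)\|x-Tx\|^2\qquad(x\in\mathcal H,\ z\in Fix(T)).
$$

Then $Fix(T)$ is closed and convex [17]. Expanding the square shows that $(1-\gamma)Id+\gamma T$ is quasi-nonexpansive for $0<\gamma\le1-\eta$. Following [5], $T$ is *fixed-point closed* if $x_k\to x$ and $x_k-Tx_k\to0$ imply $x\in Fix(T)$.

For a bifunction $g$, put $EP(g)=\{x\in K:g(x,y)\ge0\text{ for all }y\in K\}$. The first argument of $g$ ranges over $\mathcal H$, because extrapolated points may leave $K$.

**Assumption 2.1.** The bifunction $g:\mathcal H\times K\to\mathbb R$ satisfies:

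- (A1) $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in K$;
- (A2) $g(x,y)+g(y,z)\ge g(x,z)-\kappa_1\|x-y\|^2-\kappa_2\|y-z\|^2$ for $x\in\mathcal H$ and $y,z\in K$, where $\kappa_1,\kappa_2>0$;
- (A3) $g(\cdot,y)$ is upper semicontinuous in norm on $K$ for each $y\in K$;
- (A4) $g(x,\cdot)$ is convex and lower semicontinuous for each $x\in\mathcal H$.

By the usual Minty argument, $EP(g)$ is closed and convex. Throughout, $g_1,\dots,g_M$ satisfy Assumption 2.1 with common constants, $T_j$ is $\eta_j$-demimetric for $j=1,\dots,N$, and

$$
\Gamma:=\bigcap_{i=1}^M EP(g_i)\cap\bigcap_{j=1}^N Fix(T_j)\ne\emptyset .
$$

**Lemma 2.2** (cf. [15]). *Let $e\in\mathcal H$ and $\mu>0$. Let $u$ minimize $\mu g(e,\cdot)+\frac12\|e-\cdot\|^2$ on $K$, and let $v$ minimize $\mu g(u,\cdot)+\frac12\|e-\cdot\|^2$ on $K$. For $y\in K$ and $z\in EP(g)$,*

$$
\mu g(u,y)\ge\langle e-v,y-v\rangle+\langle e-u,v-u\rangle-\mu\kappa_1\|e-u\|^2-\mu\kappa_2\|u-v\|^2,\tag{2.1}
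$$

$$
\|v-z\|^2\le\|e-z\|^2-(1-2\mu\kappa_1)\|e-u\|^2-(1-2\mu\kappa_2)\|u-v\|^2.\tag{2.2}
$$

*Proof.* Optimality gives $\mu(g(e,v)-g(e,u))\ge\langle e-u,v-u\rangle$ and $\mu(g(u,y)-g(u,v))\ge\langle e-v,y-v\rangle$. Together with (A2), these yield (2.1). Taking $y=z$, using $g(u,z)\le0$ and expanding the inner products gives (2.2). ∎

**Lemma 2.3** [16, Section 2.3]. *If $F\subset\mathbb R^m$ is a convex body with centroid $o$, then $o-\frac1m(F-o)\subseteq F$. Hence an affine function $f\ge0$ on $F$ satisfies $\max_Ff\le(m+1)f(o)$.*

We write $X\lesssim Y$ if $X\le cY$. Unless stated otherwise, $c$ and $A$ denote positive constants that depend only on the dimension and on the inertial bound $\Xi$ below. They may change from line to line.

## 3. Algorithm and convergence analysis

We consider Algorithm 1 of [3], without its stopping test and with a wider range for $\xi_k$. The set $C_{k+1}$ agrees with the one in [3] once $\|e_k-z\|^2$ is expanded.

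---

**Algorithm 1.** Parallel hybrid inertial extragradient algorithm

**Initialization:** Take $p_0,p_1\in\mathcal H$, $C_1=\mathcal H$, weights $\alpha_j>0$ with sum $1$, parameters $\xi_k\ge0$ and $\gamma_k>0$, and $0<\mu<\min\{\frac1{2\kappa_1},\frac1{2\kappa_2}\}$.

**Step 1.** For $k\ge1$, compute

$$
\begin{cases}
e_k=p_k+\xi_k(p_k-p_{k-1}),\\
u_{i,k}=\arg\min_{y\in K}\{\mu g_i(e_k,y)+\frac12\|e_k-y\|^2\},& i=1,\dots,M,\\
v_{i,k}=\arg\min_{y\in K}\{\mu g_i(u_{i,k},y)+\frac12\|e_k-y\|^2\},& i=1,\dots,M,\\
i_k\in\arg\max_i\|v_{i,k}-p_k\|,\quad \bar v_k=v_{i_k,k},\\
w_k=\sum_{j}\alpha_j((1-\gamma_k)Id+\gamma_kT_j)\bar v_k .
\end{cases}
$$

**Step 2.** Put $C_{k+1}=\{z\in C_k:\|w_k-z\|\le\|e_k-z\|\}$ and $p_{k+1}=\Pi_{C_{k+1}}p_1$.

---

We call $\|e_k-w_k\|$ the *residual*. Put $D=\operatorname{dist}(p_1,\Gamma)$ and $D_j=(D^2-\|p_j-p_1\|^2)^{1/2}$. We exclude the trivial case $D=0$. The parameter conditions of [3] are $\xi_k<1$ and

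- (C1) $S:=\sum_k\xi_k\|p_k-p_{k-1}\|<\infty$;
- (C2) $0<a^*\le\gamma_k\le\min_j(1-\eta_j)$.

**Theorem 3.1.** *Assume (C2) and $\Xi:=\sup_k\xi_k<\infty$.*

*(i) The residuals are square summable. If every $T_j$ is fixed-point closed, then $p_k\to\Pi_\Gamma p_1$.*

*Suppose further that the vectors $e_k-w_k$ lie in a subspace of finite dimension $d$, as they do when $\mathcal H=\mathbb R^d$.*

*(ii) For $0<\varepsilon\le D$,*

$$
\#\{k:\|e_k-w_k\|\ge\varepsilon\}\le c\Big(\frac D\varepsilon\Big)^{s_d}\log^A\frac{2D}\varepsilon+\frac{4S}\varepsilon .
$$

*In particular, under (C1), both $\sum_k\|e_k-w_k\|^s$ and $\sum_k\|p_k-w_k\|^s$ are finite for every $s>s_d$.*

*(iii) Whether or not (C1) holds, for all $j,n\ge1$,*

$$
\min_{j<l\le j+n}\|e_l-w_l\|\le c\,D_j\,n^{-1/s_d}\log^A(2n).
$$

Part (i) uses the known Cauchy sequence argument of [5] and is included for completeness. The new assertions are (ii) and (iii). They depend on a counting problem for affine functions.

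For $f(\beta)=z+\langle y,\beta\rangle$ on $\mathbb R^m$, put $\|f\|^2=z^2+\|y\|^2$. An *$(m,x)$-chain* is a sequence of affine functions $f_1,\dots,f_n$ on $\mathbb R^m$ that admits test points $\beta_k\in[-1,1]^m$ and times $t_1\le\dots\le t_n\le t_1+x^2$ with

$$
f_l(\beta_k)-f_k(\beta_k)\ge1,\qquad\|f_l-f_k\|^2\le t_l-t_k\qquad(k<l).
$$

Let $\Lambda_m(x)$ be the greatest length of such a chain.

**Lemma 3.2.** *For $m\ge0$ and $x\ge1$, we have $\Lambda_m(x)\lesssim x^{s_{m+2}}\log^A(2x)$.*

*Proof.* Clearly $\Lambda_0(x)\le x+1$. Let $m\ge1$. We treat $m=1$ directly and pass from $m-2$ to $m$ by induction.

**Step 1. Cells.** Subtract $f_1$ from all functions, so that $\|f_k\|\le x$. Append the $2m$ auxiliary functions $4mx(2\pm\beta^i)$ to the end of the sequence, where $\beta^i$ denotes the $i$th coordinate. They exceed every original function by at least $1$ on $[-1,1]^m$. Write $y_l$ for the gradient of $f_l$.

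For $k\le n$, define the cell

$$
F_k=\{\beta:f_l(\beta)\ge f_k(\beta)\text{ for all }l>k\}.
$$

It lies in $[-3,3]^m$ and contains a ball of radius $\gtrsim1/x$ about $\beta_k$. Let $o_k$ be its centroid and $F_k'=o_k+\frac12(F_k-o_k)$ its core. With $\omega=1/(m+1)$, Lemma 2.3 gives

$$
\sigma_{kl}:=(f_l-f_k)(o_k)\ge\omega,\qquad f_l-f_k\ge\sigma_{kl}/2\ \text{ on }F_k'\qquad(l>k).\tag{3.1}
$$

Let $o_k+a_k\nu_k$, with $\|\nu_k\|=1$ and $a_k>0$, be a point of $F_k$ farthest from $o_k$. If $m=1$, put $b_k=a_k$.

If $m\ge2$, let $o_k+\chi_k\in F_k$ be farthest from the line $o_k+\mathbb R\nu_k$, at distance $b_k\le a_k$. Let $i=i(k)$ index a coordinate of $\nu_k$ of largest modulus. The vector $\chi_k-(\chi_k^i/\nu_k^i)\nu_k$ has norm at least $b_k$ and vanishing $i$th coordinate. Let $j(k)$ index a coordinate of it of largest modulus. Then:

- each section of $F_k$ by a hyperplane $\beta^{i(k)}=\text{const}$ has diameter at most $2b_k(1+\sqrt m)\le4mb_k$;
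- the parallelogram $P_k=o_k+\frac1{2m}\operatorname{conv}\{\pm a_k\nu_k,\pm\chi_k\}$ lies in $F_k'$, and its projection to the coordinates $i(k),j(k)$ has area $\gtrsim a_kb_k$.

Put $R_k=5mb_k$. Call $l>k$ *steep for $k$* if $8R_k\|y_l-y_k\|>\sigma_{kl}$. By (3.1),

$$
l\text{ not steep for }k,\quad\operatorname{dist}(\beta,F_k')\le2R_k\quad\Longrightarrow\quad(f_l-f_k)(\beta)\ge\omega/4.\tag{3.2}
$$

Since $F_k$ contains no ball of radius $2R_k$, steep indices exist. Define

$$
\rho_k=\min\{\sigma_{kl}:l\text{ steep for }k\},\qquad L_k=\rho_k/(8R_k).
$$

Every steep $l$ satisfies $\|y_l-y_k\|>L_k$. We have $1/x\lesssim b_k\le a_k\lesssim1$, $\omega\le\rho_k\lesssim x$ and $L_k\lesssim x$.

**Step 2. Classes and windows.** Divide $\{1,\d,n\}$ into $O(\log^3(2x))$ classes so that, in each class,

$$
a/2<a_k\le a,\qquad b/2<b_k\le b,\qquad\rho\le\rho_k<2\rho,
$$

with $a,b,\rho$ powers of two. When $m\ge2$, also require $i(k)=i$ and $j(k)=j$ to be constant in the class.

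Fix a class and put $L=\rho/(40mb)$, so that $L\le L_k\le4L$ for its members. Cutting the time axis into intervals of length $L^2$ divides $\{1,\dots,n\}$ into $O(x^2/L^2)$ index intervals, which we call *windows*. Gradients within a window differ by at most $L$. Hence every index that is steep for a class member comes after that member's window.

**Step 3. A bound in each column.** *Let $k_1<\dots<k_r$ be class members in one window, and let $\lambda_h\in F_{k_h}'$. If $m\ge2$, suppose that all $\lambda_h$ have the same $i$th coordinate. Then $r\lesssim\rho$.*

Fix $h<r$, and write $k=k_h$ and $\Delta=\|\lambda_r-\lambda_h\|$. Suppose that $\Delta>2R_k$. The point at distance $R_k$ from $\lambda_h$ towards $\lambda_r$ lies outside $F_k$. So some $f_l-f_k$ is negative there, and $l$ is steep by (3.2). As $(f_l-f_k)(\lambda_h)\ge\rho_k/2$, we get

$$
(f_l-f_k)(\lambda_r)\le\frac{\rho_k}2\Big(1-\frac\Delta{R_k}\Big)<-2L_k\Delta .
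$$

On the other hand $l>k_r$, so $(f_l-f_k)(\lambda_r)\ge(f_{k_r}-f_k)(\lambda_r)\ge-L\Delta$. This contradiction proves that $\Delta\le2R_k$.

By (3.2), $(f_l-f_k)(\lambda_r)\ge\omega/4$ for all non-steep $l$, including $k_{h+1}$ and $k_r$. For steep $l$ we have $f_l(\lambda_r)\ge f_{k_r}(\lambda_r)\ge f_k(\lambda_r)$. Thus $\lambda_r\in F_k$.

Now sum over $h$, and let $l$ attain the minimum defining $\rho_{k_1}$. Lemma 2.3 gives

$$
(r-1)\omega/4\le(f_{k_r}-f_{k_1})(\lambda_r)\le(f_l-f_{k_1})(\lambda_r)\le(m+1)\rho_{k_1},
$$

as required.

**Step 4. The case $m=1$.** Let $n'$ be the size of the class. Step 3 gives $n'\lesssim\rho x^2/L^2\lesssim x^2a^2$. By (3.1), each $\beta\in[-3,3]$ lies in $O(x)$ cores. Integrating over $\beta$ gives $n'a\lesssim x$. Therefore $n'^3\lesssim x^4$, which proves the lemma for $m=1$.

From now on, $m\ge2$.

**Step 5. A dual volume estimate.** Put

$$
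\varphi_k=\min_{l\ge k}f_l,\qquad\psi_k(y)=\sup_\beta\{\varphi_k(\beta)-\langle y,\beta\rangle\}.
$$

Both are nondecreasing in $k$.

*For each $k\le n$ there is a set $Y_k$ of volume $\gtrsim L_k^{m-1}/a_k$, within distance $O(L_k)$ of $y_k$, on which*

$$
\psi_{k+1}(y)\ge\psi_k(y)+\omega/4,\qquad\psi_k(y)\le f_k(o_k)-\langle y,o_k\rangle+\rho_k.\tag{3.3}
$$

The statement is invariant under translation of $\beta$, so assume $o_k=0$. Let $G=\{\beta:f_l(\beta)\ge f_k(\beta)\text{ for all steep }l\}$. Denote the gauges of $G$ and $F_k$ by $|\cdot|_G$ and $|\cdot|_F$.

By (3.2), $G$ and $F_k$ coincide in the ball of radius $2R_k$ about $0$. By convexity, $G\cap\nu_k^\perp$ therefore lies in the ball of radius $b_k$.

Take $\zeta\perp\nu_k$ with $\|\zeta\|\le L_k$. Let $\hat\beta$ maximize $\langle\zeta,\cdot\rangle$ on $G\cap\nu_k^\perp$, with maximum value $h$. Then $0\le h\le L_kb_k\le\rho_k/4$. By the Hahn–Banach theorem, some $\zeta'=\zeta+\lambda\nu_k$ satisfies $\langle\zeta',\cdot\rangle\le h|\cdot|_G$ on $\mathbb R^m$. Since $\pm a_k\nu_k/m\in G$, we have $|\lambda|\le mL_k$. Consider

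$$
y=y_k-\zeta'-\lambda'\nu_k,\qquad|\lambda'|\le\omega/(8a_k).
$$

Here $|\lambda'|\le5mL_k$, so $\|y-y_k\|\lesssim L_k$. For every $\beta$,

$$
\langle y_k-y,\beta\rangle\le h|\beta|_G+\tfrac\omega8|\beta|_F .
$$

A constraint attaining the gauge $|\beta|_G>1$ has $(f_l-f_k)(\beta)=-\sigma_{kl}(|\beta|_G-1)$, and the same holds for $F_k$. Averaging the two resulting bounds gives

$$
(\varphi_k-f_k)(\beta)\le-\tfrac{\rho_k}2(|\beta|_G-1)_+-\tfrac\omega2(|\beta|_F-1)_+ .
$$

Adding the last two inequalities yields $\psi_k(y)\le f_k(0)+h+\omega/8$.

At $\beta=(1-\frac\omega{2\rho_k})\hat\beta$, we have $f_l-f_k\ge\omega/2$ for every $l>k$. For steep $l$, this follows from $\hat\beta\in G$ and $\sigma_{kl}\ge\rho_k$. For the other $l$, it follows from $\|\beta\|\le b_k$. At the same point, $\langle y_k-y,\beta\rangle\ge h-\omega/8$. Hence $\psi_{k+1}(y)\ge f_k(0)+h+3\omega/8$.

This proves (3.3). Integration over $\zeta$ and $\lambda'$ gives the volume bound.

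**Step 6. Counting in one window.** For a class member $k$ in the window $W$, put

$$
\tau_k=f_k(o_k)-\varphi_{\min W}(o_k),\qquad 0\le\tau_k\lesssim x .
$$

Split the class into $O(\log(2x))$ subclasses. The first is defined by $\tau_k\le\rho$, and for it we put $\tau=\rho$. The others are defined by $\tau<\tau_k\le2\tau$, where $\tau\in\{\rho,2\rho,4\rho,\dots\}$.

Fix a subclass with $n'$ members, of which $n_W$ lie in $W$. Suppose that $y\in Y_k$ for $r$ of these $n_W$ members. Applying (3.3), with $k$ the last of them, gives

$$
(r-1)\omega/4\le\psi_k(y)-\psi_{\min W}(y)\le\tau_k+\rho_k\lesssim\tau .
$$

The sets $Y_k$ of this window lie in one ball of radius $O(L)$. Comparing volumes, we obtain

$$
n_W\lesssim\tau La.\tag{3.4}
$$

**Step 7. Slicing.** Let $\pi$ be the projection to the coordinates $i,j$. Restricting the functions to a fibre of $\pi$ over $[-3,3]^2$, and rescaling $[-3,3]^{m-2}$ to the unit cube, increases norms by at most a constant factor.

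Consider the first subclass. By (3.1), the functions whose cores meet a given fibre form an $(m-2,cx)$-chain after multiplication by $2/\omega$. Integrating over the fibres gives $n'ab\lesssim\Lambda_{m-2}(cx)$. Summing (3.4) over the windows gives $n'\lesssim x^2\rho a/L\lesssim x^2ab$. Thus

$$
n'^2\lesssim x^2\Lambda_{m-2}(cx).\tag{3.5}
$$

Now consider any other subclass. For each member $k\in W$, choose $k^-\in W$ with $k^-<k$ and $f_{k^-}(o_k)=\varphi_{\min W}(o_k)$. Since $P_k$ is symmetric about $o_k$, the set

$$
P_k^+=\{\beta\in P_k:(f_k-f_{k^-})(\beta)\ge\tau\}
$$

contains at least half of $P_k$. Let $U_W$ be the union of the sets $\pi(P_k^+)$ over the members in $W$, and let $|U_W|$ be its area. Step 3 shows that each point is covered $O(\rho)$ times, so

$$
n_W\,ab\lesssim\rho\,|U_W|.\tag{3.6}
$$

Fix a fibre. From every window for which it meets some $P_k^+$, select one such $k$ and one intersection point. At this point, all functions from later windows exceed $f_{k^-}$ by at least $\tau$. The selected functions $f_{k^-}/\tau$ therefore form an $(m-2,cx/\tau)$-chain, where we take $c$ large enough that $cx/\tau\ge1$. Consequently, $\sum_W|U_W|\lesssim\Lambda_{m-2}(cx/\tau)$.

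Multiplying (3.4) and (3.6) gives $n_W^2\lesssim\tau L^2|U_W|$. By the Cauchy–Schwarz inequality,

$$
n'^2\lesssim\frac{x^2}{L^2}\sum_Wn_W^2\lesssim x^2\,\tau\,\Lambda_{m-2}(cx/\tau).\tag{3.7}
$$

Since $s_m\ge1$ and $\tau\gtrsim1$, the induction hypothesis bounds both (3.5) and (3.7) by $cx^{2+s_m}\log^A(2x)$. Take square roots, use $s_{m+2}=1+s_m/2$, and sum over the $O(\log^4(2x))$ subclasses. ∎

The next lemma explains why dimension $d$ corresponds to $m=d-2$.

**Lemma 3.3.** *Let $0<\varepsilon\le\Delta$. Suppose that $q_1,\dots,q_n\in\mathbb R^d$ satisfy $\|q_n\|^2-\|q_1\|^2\le\Delta^2$ and*

$$
\langle q_k,q_l-q_k\rangle\ge0\quad(k<l),\qquad\operatorname{dist}(q_k,\operatorname{conv}\{q_l:l>k\})\ge\varepsilon\quad(k<n).
$$

*Then $n\lesssim(\Delta/\varepsilon)^{s_d}\log^A(2\Delta/\varepsilon)$.*

*Proof.* Rescale so that $\varepsilon=1$, and put $x=\Delta$ and $r_k=\|q_k\|$. Then $\|q_l-q_k\|^2\le r_l^2-r_k^2\le x^2$ for $k<l$. If $d=1$, each deletion shortens the convex hull by at least $1$, so $n\le x+1$.

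Let $d\ge2$ and $1<k<n$, so that $r_k>0$. Choose a unit vector $\nu_k$ with $\langle\nu_k,q_l-q_k\rangle\ge1$ for all $l>k$. Let $i$ index a coordinate of $q_k$ of largest modulus, and write

$$
\nu_k=\lambda q_k/r_k+\zeta_k,\qquad\zeta_k^i=0 .
$$

Then $|\lambda|\le\sqrt d$ and $\|\zeta_k\|\le1+\sqrt d$. Since $0\le\langle q_k/r_k,q_l-q_k\rangle\le r_l-r_k$, we obtain

$$
1\le\sqrt d\,(r_l-r_k)+\langle\zeta_k,q_l-q_k\rangle\qquad(l>k).\tag{3.8}
$$

If $\|\zeta_k\|\le1/(2x)$, then $r_{k+1}-r_k\ge1/(2\sqrt d)$. This happens $O(x)$ times.

Divide the remaining indices into $O(\log(2x))$ classes. Within a class, fix $i$, the position $j$ and sign $\pm$ of a coordinate of $\zeta_k$ of largest modulus, and a power of two $a$ with $a/2<\|\zeta_k\|_\infty\le a$. Let a hat denote deletion of the coordinates $i$ and $j$, and put

$$
f_k(\beta)=2\sqrt d\,r_k\pm aq_k^j+a\langle\hat q_k,\beta\rangle,\qquad\beta_k=\hat\zeta_k/\|\zeta_k\|_\infty .
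$$

Multiplying (3.8) by $a/\|\zeta_k\|_\infty\in[1,2)$ gives $(f_l-f_k)(\beta_k)\ge1$. Also $\|f_l-f_k\|^2\lesssim r_l^2-r_k^2$. Each class is therefore a $(d-2,cx)$-chain, and Lemma 3.2 applies. ∎

**Proof of Theorem 3.1.** Translate so that $p_1=0$.

**Step 1. The iteration is well defined and has square summable residuals.** By (C2) and (2.2),

$$
\|w_k-z\|\le\|\bar v_k-z\|\le\|e_k-z\|\qquad(z\in\Gamma).\tag{3.9}
$$

Thus the polyhedra $C_k$ contain $\Gamma$, and $\|p_k\|\le D$. Since they decrease,

$$
\langle p_k,p_l-p_k\rangle\ge0,\qquad\|p_l-p_k\|^2\le\|p_l\|^2-\|p_k\|^2\qquad(1\le k\le l).\tag{3.10}
$$

So $(p_k)$ converges in norm to some $\bar p$. As $p_{k+1}\in C_{k+1}$,

$$
\tfrac12\|e_k-w_k\|\le\|e_k-p_{k+1}\|\le\Xi\|p_k-p_{k-1}\|+\|p_{k+1}-p_k\|.\tag{3.11}
$$

The right side is square summable by (3.10). In particular, $e_k\to\bar p$ and $w_k\to\bar p$.

**Step 2. Identification of the limit.** By (3.9) and (2.2), $\bar v_k\to\bar p$. The choice of $i_k$ then gives $v_{i,k}\to\bar p$ for all $i$, and (2.2) gives $u_{i,k}\to\bar p$. Hence $\bar p\in EP(g_i)$, by (2.1) and (A3). For $z\in\Gamma$,

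$$
\frac{a^*}2\sum_j\alpha_j(1-\eta_j)\|\bar v_k-T_j\bar v_k\|^2\le\langle\bar v_k-w_k,\bar v_k-z\rangle\to0 .
$$

Fixed-point closedness gives $\bar p\in\Gamma$. Since $\|\bar p\|\le D$, assertion (i) follows.

**Step 3. Proof of (ii).** For $w_i\ne e_i$, put

$$
\nu_i=\frac{w_i-e_i}{\|w_i-e_i\|},\qquad\ell_i(z)=\Big\langle\nu_i,z-\frac{e_i+w_i}2\Big\rangle .
$$

The $i$th constraint is $\ell_i\ge0$, and $\ell_i(e_i)=-\frac12\|e_i-w_i\|$. The optimality conditions for projection onto a polyhedron and Carathéodory's theorem give

$$
p_k=\sum_{i\in I}\lambda_i\nu_i,\qquad I\subseteq\{1,\dots,k-1\},\quad|I|\le d,\quad\lambda_i>0,\quad\ell_i(p_k)=0.\tag{3.12}
$$

In particular, all $p_k$ with $k\ge1$ lie in the given $d$-dimensional subspace. Moreover,

$$
\tfrac12\|e_k-w_k\|\le\|e_k-p_k\|+\operatorname{dist}(p_k,C_{k+1}).
$$

If the residual is at least $\varepsilon$, one of the two terms on the right is at least $\varepsilon/4$. For the first term, this happens at most $4S/\varepsilon$ times. The iterates for which it happens for the second term satisfy Lemma 3.3 with $\Delta=D$ and separation $\varepsilon/4$.

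This proves the counting bound. Summation over dyadic $\varepsilon$, together with $\sum_k\|e_k-p_k\|=S$, gives the two summability assertions.

**Step 4. Inertia delays progress by boundedly many iterations.** *Suppose that $\|e_i-w_i\|\ge2\varepsilon>0$ for $j\le i<k$, where $k=j+d+2$. Then*

$$
\delta:=\max_{j\le l<k}\operatorname{dist}(p_l,C_k)\ge\frac\varepsilon{1+d\Xi}.
$$

Suppose not, and use (3.12) for this $k$. By (3.10),

$$
\sum_{i\in I}\lambda_i\ell_i(p_l)=\langle p_k,p_l-p_k\rangle\le-\|p_l-p_k\|^2\qquad(1\le l\le k).\tag{3.13}
$$

Let $j\le r\le j+d$, and suppose that $I_r=I\cap[r,k)$ is nonempty. Choose $i\in I_r$ with the largest multiplier. We claim that $i=r$.

If $i>r$, apply (3.13) with $l=i-1$. The terms with index below $r$ are nonnegative, and $\ell_h(p_l)\ge-\delta$ for all $h\in I_r$. Hence $\ell_i(p_{i-1})\le(d-1)\delta$. It follows that

$$
-\varepsilon\ge\ell_i(e_i)=(1+\xi_i)\ell_i(p_i)-\xi_i\ell_i(p_{i-1})\ge-(1+d\Xi)\delta>-\varepsilon,
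$$

which is impossible. Thus $r\in I$ whenever $I_r\ne\emptyset$.

If $I_{j+d}$ were nonempty, $I$ would contain the $d+1$ indices $j,\dots,j+d$. So $I_{j+d}=\emptyset$. Then (3.13) with $l=j+d$, together with (3.10), gives $p_{j+d}=p_{j+d+1}=p_k$. Hence $e_{k-1}=p_k\in C_k$, which forces $w_{k-1}=e_{k-1}$. This is a contradiction.

**Step 5. Proof of (iii).** Let the minimum in (iii) be $2\varepsilon>0$. By (3.10) and (3.11), $X:=(1+d\Xi)D_j/\varepsilon\ge1$.

The interval $(j,j+n]$ contains $\lfloor n/(d+2)\rfloor$ disjoint blocks of $d+2$ consecutive indices. Step 4 selects one iterate from each block. The selected iterates satisfy Lemma 3.3 with $\Delta=D_j$ and separation $\varepsilon/(1+d\Xi)$. Therefore $n\lesssim X^{s_d}\log^A(2X)$.

Considering $X\le n$ and $X>n$ separately gives $X\gtrsim n^{1/s_d}\log^{-A}(2n)$, which is (iii). ∎

If the residual controls the distance to $\Gamma$, we also obtain a rate of strong convergence. We do not claim that this rate is optimal.

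**Corollary 3.4.** *Under the hypotheses of Theorem 3.1(iii), suppose that $\operatorname{dist}(e_k,\Gamma)\le\kappa\|e_k-w_k\|^\theta$ for all $k$, where $\kappa>0$ and $0<\theta\le1$. Then, for every $s>s_d$,*

$$
\|p_k-\Pi_\Gamma p_1\|=O\big(k^{-\theta/(s(2-\theta))}\big).
$$

*Proof.* Take $p_1=0$ and $B=2\Xi+\Xi^2$. Here constants may depend on all the data. By (3.10), $\|e_l\|^2\le\|p_l\|^2+B(D_{l-1}^2-D_l^2)$ for $l\ge2$. Also $D^2-\|e_l\|^2\le2D\operatorname{dist}(e_l,\Gamma)$. Hence

$$
(1+B)D_l^2\le BD_{l-1}^2+2D\kappa\|e_l-w_l\|^\theta .
$$

If $D_j>0$, Theorem 3.1(iii) makes the last term at most $D_j^2/2$ within $O(D_j^{-s(2-\theta)/\theta})$ steps after $j$. At that step, $D_l^2\le\frac{B+1/2}{B+1}D_j^2$. Summing a geometric series shows that $D_k\le\varepsilon$ after $O(\varepsilon^{-s(2-\theta)/\theta})$ steps. Finally, $\|p_k-\Pi_\Gamma p_1\|\le D_k$ because $\Gamma\subseteq C_k$. ∎

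**Remark 3.5.** No closedness hypothesis is stated in [3, Theorem 3.1], but one is needed to identify the limit. Take $K=\mathcal H=\mathbb R$, $M=N=1$ and $g_1=0$. Let $T_1x=(x+1)/2$ for $x>1$ and $T_1x=0$ otherwise. Then $T_1$ is $0$-demimetric and $\Gamma=\{0\}$. With $p_1=2$, $\xi_k=0$ and $\gamma_k=1$, we get $p_{k+1}=(3p_k+1)/4\to1\notin\Gamma$. Parts (ii) and (iii) of Theorem 3.1 need no continuity of the $T_j$.

## 4. Extremal example and results

This section shows that the exponent in Theorem 3.1(ii) is sharp, even without inertia.

**Theorem 4.1.** *For every $d\ge2$, there is a continuous $0$-demimetric operator $T$ on $\mathbb R^d$ with the following property. Run Algorithm 1 with $K=\mathbb R^d$, $M=N=1$, $g_1=0$, $T_1=T$, $\xi_k=0$, $\gamma_k=1$ and $p_1=0$. Then*

$$
\#\{k:\|e_k-w_k\|\ge\varepsilon\}\gtrsim\varepsilon^{-s_d}\log^{-A}(1/\varepsilon)
$$

*along a sequence $\varepsilon\to0$. In particular, $\sum_k\|e_k-w_k\|^s=\infty$ for every $0<s<s_d$.*

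We first construct long chains.

**Lemma 4.2.** *For $m\ge0$ and $x\ge1$, we have $\Lambda_m(x)\gtrsim x^{s_{m+2}}\log^{-A}(2x)$.*

*Proof.* For $m=0$, take $f_k=k$ and $t_k=kx$ for $1\le k\le x$.

For the other cases, let $R$ be a power of two. Give the grid $\{0,\dots,R-1\}^2$ the Morton order [11], in which the quadrants of each dyadic square are visited in the order $(0,0),(0,1),(1,0),(1,1)$. A later point is strictly larger than an earlier one in at least one coordinate.

Start a clock $t(\nu)$ at zero. Advance it by $2\cdot4^r$ at each passage between quadrants of a dyadic square of side $2^r$. With $\Theta=6R^2\log_2(2R)$, we have

$$
\|\nu'-\nu\|^2\le t(\nu')-t(\nu)\le\Theta\qquad\text{whenever }\nu\text{ precedes }\nu'.\tag{4.1}
$$

**Step 1. The case $m=1$.** Order the pairs $(h,\nu)$ lexicographically, where $0\le h<R^2$ is an integer and $\nu$ is a grid point. Put

$$
f_{h,\nu}(\beta)=2Rh+\nu^1+\nu^2+(\nu^1-\nu^2)^2-2R(\nu^1-\nu^2)\beta,\qquad\beta_{h,\nu}=(\nu^1-\nu^2)/R .
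$$

Let a later pair have increments $\Delta h,\Delta_1,\Delta_2$. At $\beta_{h,\nu}$, its function exceeds $f_{h,\nu}$ by

$$
2R\,\Delta h+\Delta_1+\Delta_2+(\Delta_1-\Delta_2)^2 .
$$

This is at least $2$ if $\Delta h\ge1$. If $\Delta h=0$, one of the integers $\Delta_1,\Delta_2$ is positive, and the expression is at least $1$.

The squared norm of the difference of the two functions is $O(R^2(\Delta_1^2+\Delta_2^2)+R^4\Delta h)$. By (4.1), the times $cR^2(2h\Theta+t(\nu))$ are admissible. Hence $\Lambda_1(cR^3\sqrt{\log(2R)})\ge R^4$, which proves the case $m=1$.

**Step 2. From $m$ to $m+2$.** Take an $(m,x)$-chain $f_1,\dots,f_n$ with $n=\Lambda_m(x)$. Order the pairs $(k,\nu)$ lexicographically, and define on $\mathbb R^m\times\mathbb R^2$

$$
f_{k,\nu}(\beta,\beta')=f_k(\beta)+\|\nu\|^2-2R\langle\nu,\beta'\rangle .
$$

At the test point $(\beta_k,\nu/R)$, a later function $f_{l,\nu'}$ exceeds $f_{k,\nu}$ by

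$$
(f_l-f_k)(\beta_k)+\|\nu'-\nu\|^2\ge1 .
$$

The times $2t_k+cR^2(2k\Theta+t(\nu))$ are admissible. Their range has length $O(x^2+nR^4\log(2R))$.

Let $R$ be the largest power of two with $nR^4\le x^2$, or let $R=1$ if there is none. Then

$$
\Lambda_{m+2}\big(cx\sqrt{\log(2x)}\big)\ge nR^2\ge\tfrac14x\sqrt{\Lambda_m(x)} .
$$

The lemma follows by induction. ∎

**Proof of Theorem 4.1.**

**Step 1. Joining the chains.** For $j\ge3$, put $x_j=2^{2^j}$ and $\varepsilon_j=2^{-j}/x_j$. Take a longest $(d-2,x_j)$-chain, normalized so that its first function is zero. Multiply its coefficient vectors $(z,y)\in\mathbb R^{d-1}$ by $\varepsilon_j$ and its times by $\varepsilon_j^2$. Call the result stage $j$.

Place the stages one after another, starting at time zero and leaving a time gap $2^{1-j}$ after stage $j$. We obtain vectors $\chi_k$, test points $\beta_k$ and strictly increasing times $t_k\in[0,1]$, with $\chi_1=0$ and $t_1=0$. In stage $j$ we have $\|\chi_k\|\le2^{-j}$. Hence $\|\chi_l-\chi_k\|^2\le t_l-t_k$ for all $k<l$. If $k$ and $l$ lie in different stages, we even have $\|\chi_l-\chi_k\|\le t_l-t_k$.

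Define

$$
q_k=\Big(\chi_k,\sqrt{9+4t_k-\|\chi_k\|^2}\Big)\in\mathbb R^d .
$$

The last coordinates of $q_k$ and $q_l$ differ by at most $\frac16\big(4(t_l-t_k)+2\|\chi_l-\chi_k\|\big)\le\sqrt{t_l-t_k}$. Since $\|q_k\|^2=9+4t_k$, it follows that

$$
\|q_l-q_k\|^2\le2(t_l-t_k),\qquad\langle q_k,q_l-q_k\rangle\ge t_l-t_k\qquad(k<l).\tag{4.2}
$$

In particular, $q_k$ converges to some $q_\infty$.

Put $n_k=(1,\beta_k,0)+(1+\sqrt d)q_k$, so that $\|n_k\|\lesssim1$. For $k$ in stage $j$,

$$
\langle n_k,q_l-q_k\rangle\ge\varepsilon_j\qquad(l>k).\tag{4.3}
$$

Within the stage, this follows from the chain inequality and (4.2). For $l$ in a later stage, the left side is at least $t_l-t_k\ge2^{1-j}$.

**Step 2. The half-spaces.** For $k$ in stage $j$, let

$$
H_k=\{z:\langle q_k,z-q_k\rangle\ge0\},\qquad H_k'=\{z:\langle n_k,z-q_k\rangle\ge\varepsilon_j\}.
$$

Start at the origin and impose $H_1,H_1',H_2,H_2',\dots$ in turn. After each half-space, move to the point of least norm in the intersection so far. Skip $H_k$ if the current point is already $q_k$.

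By (4.2) and (4.3), $q_k$ belongs to all half-spaces preceding $H_k$, and it is the point of least norm in $H_k$. So the process visits every $q_k$. Each imposed half-space excludes the current point and contains $q_\infty$.

Denote the visited points by $p_1=0,p_2,\dots$. Their norms increase strictly, and they converge to $q_\infty$. Let $w_l$ be the reflection of $p_l$ in the boundary of the half-space imposed at $p_l$. That half-space equals $\{z:\|w_l-z\|\le\|p_l-z\|\}$. In particular, $w_l\ne p_l$ and $\|w_l-q_\infty\|\le\|p_l-q_\infty\|$.

**Step 3. The operator.** Choose pairwise disjoint closed balls about the points $p_l$ that avoid $q_\infty$ and have radii $r_l\to0$. Define

$$
Tz=q_\infty+\sum_l\Big(1-\frac{\|z-p_l\|}{r_l}\Big)_+\frac{\|z-q_\infty\|}{\|p_l-q_\infty\|}\,(w_l-q_\infty).
$$

Then $Tp_l=w_l$ and $\|Tz-q_\infty\|\le\|z-q_\infty\|$. The inequality is strict unless $z$ is $q_\infty$ or one of the $p_l$. Hence $Fix(T)=\{q_\infty\}$ and $T$ is $0$-demimetric. The same inequality gives continuity at $q_\infty$, and elsewhere the sum is locally finite.

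Algorithm 1 with this $T$ generates exactly the sequence $(p_l)$. At each $q_k$ of stage $j$, its residual is $2\varepsilon_j/\|n_k\|\gtrsim\varepsilon_j$. There are $\Lambda_{d-2}(x_j)$ such points, and $1/\varepsilon_j=x_j\log_2x_j$. Lemma 4.2 completes the proof. ∎

**Remark 4.3.** Since $s_d\to2$, no summability exponent below $2$ holds in all dimensions. The example establishes sharpness of the count and of the summability exponent in Theorem 3.1(ii). It may have much smaller residuals between the points $q_k$, so it does not show that the best-residual bound in Theorem 3.1(iii) is sharp.

## 5. Conclusions

Under the parameter conditions of [3], the residuals of the parallel hybrid inertial extragradient algorithm in dimension $d$ have the critical summability exponent $s_d<2$ given by (1.1). The upper bound needs no error bound and no continuity of the demimetric operators. For $d\ge2$, a single continuous operator shows that it is sharp. Bounded inertial parameters suffice for the best-residual rate $k^{-1/s_d}$ up to logarithms. We have not determined the exact logarithmic factors, summability at $s=s_d$, or the optimal best-residual rate.
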